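# The Iterated-Logarithm Price of Uncoordinated Learning with Limited Shared Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limited shared information multi-agent multi-armed bandit (LSI-MAMAB) model of Shao, Wang and Fang, each agent broadcasts the rewards of some arms and keeps the others private. Their solution uses a coordinated protocol and payments. We ask what happens with neither, when every agent runs anytime UCB on whatever she has seen, and we determine the overall regret up to an additive constant. For Bernoulli arms, an agent never stops exploring a sub-optimal arm that she keeps private. She pulls it $K^{-1}\log\log T+O(1)$ times in expectation, where $K$ is an explicit divergence. For KL-UCB, $K$ is exactly the Lai–Robbins divergence. We also give an integral test for how much optimism she must give up to make this cost bounded, and we show that tuning UCB to the horizon can raise it to $\Omega(\log T)$. Finally, when agents restrict who sees their data, agents at depth $r$ of the resulting hierarchy pay the $r$-fold iterated logarithm of $T$.

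**Keywords:** multi-armed bandit, limited information sharing, free riding, random walks

## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses among $N$ arms with unknown rewards. A consistent learner must pull each sub-optimal arm $\Omega(\log T)$ times in $T$ rounds [2], and index policies such as UCB [3] and KL-UCB [4] attain this order. When $M$ agents face the same arms, they can divide this cost by sharing their observations.

Shao, Wang and Fang [1] point out that agents may be willing to share only part of their data. A shopper, for instance, may review office supplies but not medicines. For this setting they design Balanced-ETC, in which all agents eliminate arms using public data alone, and a controller pays and charges them to secure participation. The alternative open to an agent is to run UCB on her own.

There is a third possibility. A shopper can read the public reviews, add her private experience, and run UCB on the union. *How much does the group lose if everyone does this?*

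The first difficulty is that a non-sharer sits on a boundary. The sharers explore just enough to satisfy the same test that she uses. Her regret therefore depends on the fluctuations of the public evidence, which a first-order analysis discards. The second difficulty is that arms compete. She may want to explore one arm for only a few rounds, and another arm may occupy her in exactly those rounds.

We resolve both difficulties. Our contributions are as follows.

- **An iterated-logarithm law.** We find the expected number of pulls of each private arm up to $O(1)$, for every sharing structure and for general bounded rewards. For Bernoulli arms and KL-UCB, if $S_i$ is the set of sharers of arm $i$, the overall regret is
$$R(T)=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}\Big(\log T+(M-|S_i|)\log\log T\Big)+O(1).$$
- **The role of the exploration level.** We characterize the reductions of optimism on private arms that remove the second term. In contrast, the horizon-tuned UCB used as the baseline in [1] can incur overall regret $\Omega(M\log T)$ when it pools data.
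- **A hierarchy.** For every transitive observation structure, we determine which agents explore $\log T$, $\log\log T$, $\log\log\log T,\dots$ times, with exact constants, and which explore finitely often.

## 2 Related Works

**Limited sharing and incentives.** With its balance threshold set to one, Balanced-ETC has overall regret at most $\sum_i32\log T/\Delta_i+O(MN^2/\Delta_{\min})$ [1]. Later work sustains collaboration by controlling information flow [10] or by paying for observations [11]. These papers design mechanisms, whereas we analyze standard learners in the absence of one. Our expansion is sharper in $T$ than the bound of [1], but its additive constant is not explicit.

**UCB with side observations.** Running UCB on one's own and one's neighbors' samples was studied by Celis and Salehi [5] and by Kolla et al. [6]. Degenne et al. [8] obtain bounded regret when free observations arrive at a constant rate. The pooling policy is thus not new. To our knowledge, no earlier analysis determines the growth rate of a non-sharer's regret when the side observations come from agents using the same index.

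**Free riding.** The closest work is that of Jung et al. [7]. They show that an observer of a UCB learner can achieve $O(1)$ regret with a policy designed for free riding. Baek and Farias [9] show that centralized KL-UCB can leave some groups with $o(\log T)$ regret. In comparison, we prove that an observer who keeps using UCB does *not* have bounded regret in general, and we find her exact rate.

**Random walks.** Our tools are classical. We use the Cramér–Lundberg exponent, the logarithmic growth of the largest drop of a random walk [12], and the linearization idea of nonlinear renewal theory [13]. Fan and Glynn [14] prove first-order limit laws for a single UCB learner.

## 3 Problem Formulation

We follow [1]. There are $M$ agents and $N$ arms. Arm $i$ gives independent rewards from a distribution $D_i$ on $[0,1]$ with mean $\mu_i$. We assume $1>\mu_1>\mu_2\ge\dots\ge\mu_N>0$ and write $\Delta_i=\mu_1-\mu_i$.

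In each round, agents $1,\dots,M$ pull one arm each, in this order. Agent $m$ immediately broadcasts her arm-reward pair if the arm belongs to her non-sensitive set $A_m$, and otherwise keeps it private. Let $S_i=\{m:i\in A_m\}$. We assume $S_i\neq\emptyset$ for $i\ge2$.

### 3.1 The Overall Regret

Let $N_{i,m}(T)$ be the number of pulls of arm $i$ by agent $m$ in $T$ rounds. Her regret is $R_m(T)=\sum_i\Delta_i\mathbb E N_{i,m}(T)$, and the overall regret is $R(T)=\sum_mR_m(T)$.

The positive constants $c,C$ and the terms $O(1)$ may depend on the instance, the sharing structure and the policy, but never on $T$.

### 3.2 The Individual Rationality

The baseline in [1] is a single agent using the index $\hat\mu+\sqrt{2\log T/n}$, where $\hat\mu$ is the mean of $n$ samples. We call this policy *horizon-tuned 2-UCB* and denote its regret by $R_{UCB}(T)$. Without payments, individual rationality means that $R_m(T)\le R_{UCB}(T)$ for all $m$.

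## 4 Overall Regret without Coordination

### 4.1 Pooled-UCB Algorithm

Let $d(x,y)$ be either $(x-y)^2/2$ or the Bernoulli divergence $\mathrm{kl}(x,y)$. Put $d^+(x,y)=d(x,y)\mathbf 1\{x<y\}$. The two choices give anytime 2-UCB and KL-UCB.

We also allow a *discount* on sensitive arms. This is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(x)=o(x)$. The unmodified policies have $g=0$.

> **Algorithm 1: Pooled-UCB (agent $m$, round $t$)**
>
> 1. For each arm $i$, let $n$ and $\hat\mu$ be the number and mean of all its samples that she has seen.
> 2. Set $f_{i,m}(t)=\log t$ if $i\in A_m$, and $f_{i,m}(t)=(\log t-g(\log t))^+$ otherwise.
> 3. Set $U_i=\sup\{y:n\,d^+(\hat\mu,y)\le f_{i,m}(t)\}$, with $y\le1$ for kl. If $n=0$, set $U_i=\infty$.
> 4. Pull an arm with the largest index, breaking ties by a fixed rule. Broadcast the result if the arm is in $A_m$.

### 4.2 Regret Analysis

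Let $\psi(x)=d^+(x,\mu_1)$. We call $n\psi(\hat\mu)$ the *evidence* against an arm. For $i\ge2$ and $X\sim D_i$, define
$$d_i=\psi(\mu_i),\qquad \xi_i=d_i+\psi'(\mu_i)(X-\mu_i).$$
To first order, $\xi_i$ is the evidence added by one more sample. Its mean is $d_i>0$.

If $\Pr(\xi_i<0)>0$, let $\theta_i$ be the unique positive solution of $\mathbb E e^{-\theta_i\xi_i}=1$, and put
$$K_i=\theta_id_i.$$
Thus $K_i$ is the KL divergence from $D_i$ to its tilt by $e^{-\theta_i\xi_i}$. If $\xi_i\ge0$ almost surely, put $\theta_i=\infty$.

**Theorem 4.1.** *Suppose all agents run Pooled-UCB, and let $i\ge2$. If $m\notin S_i$ and $\theta_i<\infty$, then*
$$\mathbb E N_{i,m}(T)=\frac1{K_i}\log\Big(1+\int_0^{\log T}e^{-\theta_ig(x)}\,dx\Big)+O(1).\tag{1}$$
*If $m\notin S_i$ and $\theta_i=\infty$, then $\mathbb EN_{i,m}(T)=O(1)$. In both cases,*
$$\sum_{m\in S_i}\mathbb EN_{i,m}(T)=\frac{\log T}{d_i}+O(1).\tag{2}$$

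For $g=0$, the right side of (1) is $K_i^{-1}\log\log T+O(1)$.

- For KL-UCB with Bernoulli arms, $\xi_i$ is the log-likelihood ratio of $\mu_i$ against $\mu_1$. Hence $\theta_i=1$ and $K_i=\mathrm{kl}(\mu_i,\mu_1)$, which gives the expansion in Section 1. Its first term matches the Lai–Robbins bound for a single learner making all $MT$ pulls [2].
- For 2-UCB, $\xi_i=\Delta_i\big(\frac{\mu_1+\mu_i}2-X\big)$. The $\log\log T$ term is therefore present exactly when a reward of arm $i$ can exceed $(\mu_1+\mu_i)/2$.

When $\theta_i<\infty$, the non-sharer's cost is bounded if and only if $\int_0^\infty e^{-\theta_ig}<\infty$. For example, $g(x)=\sqrt x$ works on every instance. The choice $g(x)=\beta\log(1+x)$ gives a phase transition:
$$\mathbb EN_{i,m}(T)=O(1)+\frac1{K_i}\begin{cases}(1-\beta\theta_i)\log\log T,&\beta\theta_i<1,\\ \log\log\log T,&\beta\theta_i=1,\\0,&\beta\theta_i>1.\end{cases}$$

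*Proof Sketch of Theorem 4.1.* We generate rewards from independent i.i.d. tapes. Arm $i$ has one public tape, and one private tape for each $m\notin S_i$.

A statement holds for *late* rounds $t$, or late levels $\ell$, if it holds whenever $\log t\ge\Lambda$, or $\ell\ge\Lambda$. Here $\Lambda\ge1$ is an integrable random variable that does not depend on $T$. We enlarge $\Lambda$ finitely many times.

Let $\mathrm{Ev}_{i,m}$ be agent $m$'s current evidence against arm $i$. The first lemma reduces the index comparison to a threshold rule.

**Lemma 4.2.** *There is an integrable $\kappa$ such that, for all $t$, at most $\kappa+C\log t$ sub-optimal pulls occur in the first $t$ rounds. Throughout every late round $t$, for all $m$ and $i\ge2$:*

1. *Agent $m$ has $|U_1-\mu_1|\le t^{-1/3}$, and she pulled arm 1 in one of the preceding $C\log t$ rounds.*
2. *If she pulls arm $i$, then $\mathrm{Ev}_{i,m}\le f_{i,m}(t)+1$. If she pulls arm 1, then $\mathrm{Ev}_{i,m}\ge f_{i,m}(t)-1$.*
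3. *Her data on arm $i$ satisfy $c\log t\le n\le C\log t$ and $|\hat\mu-\mu_i|\le C(\log t)^{-1/3}$.*

Let $F_i(n)$ be the evidence in the first $n$ entries of the public tape, and let $\sigma_i(\ell)=\min\{n:F_i(n)\ge\ell\}$. Let $n_i$ be the current number of public samples of arm $i$.

**Lemma 4.3.** *Throughout every late round $t$,*
$$\sigma_i(\log t-2)\le n_i\le\sigma_i(\log t+2).$$
*For $\ell\ge1$, we also have $c\ell\le\sigma_i(\ell)\le\kappa+C\ell$ and $\mathbb E\sigma_i(\ell)=\ell/d_i+O(1)$.*

This gives (2). For (1), we compare the evidence with two random walks that have steps $\xi_i$. Let $Y_k^\ell$ be the sum over the $k$ public entries following position $\sigma_i(\ell)$. Let $V_k$ be the sum over the first $k$ private entries of agent $m$. Put $B=1+\max_{i\ge2}\|\xi_i\|_\infty$.

**Lemma 4.4.** *For late integers $\ell$ and late rounds $t$:*

1. *For every $k\ge0$, the quantities $F_i(\sigma_i(\ell)+k)-F_i(\sigma_i(\ell))$ and $Y^\ell_k$ differ by at most 1, unless both exceed $\ell^{1/5}$.*
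2. *If $m\notin S_i$ holds $k$ private samples, then $\mathrm{Ev}_{i,m}-F_i(n_i)$ and $V_k$ differ by at most 1, unless both exceed $(\log t)^{1/5}$.*
3. *$|F_i(n+1)-F_i(n)|\le B$ for all $n\ge\sigma_i(\ell)-1$.*

So the private samples form a cushion of height $V_k\approx d_ik$. The agent explores when a run of lucky public rewards lowers the evidence by more than this cushion plus the discount. At each of the $\log T$ levels, a drop of size $h$ has probability of order $e^{-\theta_ih}$. For $g=0$, the largest drop is about $\theta_i^{-1}\log\log T$, and the cushion must grow to match it.

For the lower bound, we use only levels at which the other arms are nearly inactive. These levels have positive density and are independent of the tapes of arm $i$. Appendices A–E give the complete proof. ∎

### 4.3 Does It Help to Know the Horizon?

Replacing $\log t$ by $\log T$ does not change the order of a single agent's regret. It can change the order of a non-sharer's regret.

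**Theorem 4.5.** *Let $N=2$, $A_1=\{1,2\}$, and $A_m=\emptyset$ for $m\ge2$. If all agents run horizon-tuned 2-UCB on their pooled data, then every agent $m\ge2$ has*
$$R_m(T)\ge(1-o(1))\frac{\log T}{6\Delta_2}.$$

The non-sharer holds more samples of the *optimal* arm than the sharer does. Her index for that arm falls sooner, so she explores first. The proof is in Appendix F.

### 4.4 Are Payments Needed?

**Corollary 4.6.** *Under Pooled-UCB with the KL index, every agent has $\limsup_{T\to\infty}R_m(T)/R_{UCB}(T)\le1/4$.*

Hence, on each instance, individual rationality holds for all large $T$ without payments. This concerns participation only, and we do not claim that Pooled-UCB is an equilibrium. The proof is in Appendix G.

## 5 Limited Audiences

An agent may also protect her data by restricting who sees it. Suppose that a reflexive and transitive relation specifies whom each agent *sees*. She observes all arm-reward pairs of those agents immediately, and no others.

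A *circle* is a maximal set of agents who all see one another. A circle has *depth $r$* if it sees exactly $r$ circles, itself included, and these are totally ordered by the relation. If they are not totally ordered, it has no depth. Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 5.1.** *Suppose all agents use the Pooled-UCB index with $g=0$. Fix $i\ge2$ with $\theta_i<\infty$, and let $N_{\mathcal C}(T)$ be the number of pulls of arm $i$ by the members of a circle $\mathcal C$. Almost surely:*

1. *If $\mathcal C$ has depth 1, then $N_{\mathcal C}(T)\sim\log T/d_i$.*
2. *If $\mathcal C$ has depth $r\ge2$, then $N_{\mathcal C}(T)\sim\log^{(r)}T/K_i$.*
3. *If $\mathcal C$ has no depth, then $N_{\mathcal C}(T)$ is bounded.*

For example, suppose agent $m$ sees agents $1,\dots,m$, and all run KL-UCB on Bernoulli arms. Then agent $m$ pulls arm $i$ asymptotically $\log^{(m)}T/\mathrm{kl}(\mu_i,\mu_1)$ times.

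The reason is that a circle making $n$ pulls passes on evidence drops of size up to about $\theta_i^{-1}\log n$, which the next circle must cover. The proof is in Appendix H.

## 6 An Example

Consider two Bernoulli arms with means $3/4$ and $1/4$. One agent shares both arms, and the others share nothing. For 2-UCB we have $d_2=1/8$ and $\theta_2=4\log3$. Both indices have $K_2=\frac12\log3$. The table evaluates the theorems on this instance.

| Policy | Overall regret |
|---|---|
| Balanced-ETC, bound from [1] | at most $64\log T+O(1)$ |
| Pooled horizon-tuned 2-UCB | at least $(1-o(1))\frac{M-1}3\log T$ |
| Pooled anytime 2-UCB | $4\log T+\frac{M-1}{\log3}\log\log T+O(1)$ |
| Pooled KL-UCB | $\frac{1}{\log3}\log T+\frac{M-1}{\log3}\log\log T+O(1)$ |
| Pooled KL-UCB with $g(x)=\sqrt x$ | $\frac1{\log3}\log T+O(1)$ |

## 7 Conclusion

Uncoordinated anytime UCB learners lose nothing at first order from limited sharing. Their loss appears at order $\log\log T$, and we have determined it up to an additive constant. Each further layer of restricted observation adds one more logarithm. Explicit finite-time constants, Thompson sampling, and non-transitive observation structures remain open.

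## Appendix A: Standard Facts

For the mean $\hat\mu_n$ of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, Hoeffding [15] gives
$$\Pr\big(\hat\mu_n\le\mu,\ n\,\mathrm{kl}(\hat\mu_n,\mu)\ge z\big)\le e^{-z},\qquad \Pr(|\hat\mu_n-\mu|\ge x)\le2e^{-2nx^2}.$$

The samples of an arm that an agent receives, taken in order, are i.i.d., because each is selected before its value is revealed. If there are finitely many, extend them by independent samples. Hence there is an integrable $n_0$ such that, for all agents and arms,
$$|\hat\mu_n-\mu|\le n^{-2/5}\quad\text{for all }n\ge n_0.\tag{3}$$
More generally, if a statement about the integer $\ell$ fails with probability $O(\ell^{-3})$, its last failure has finite mean. It therefore holds for late $\ell$.

Let $V$ be a walk with steps $\xi_i$ and $V_0=0$, and let $\rho(h)=\min\{k\ge0:V_k>h\}$. For $h\ge0$:

- **(W1)** $h/d_i\le\mathbb E\rho(h)\le(h+B)/d_i$, and $\Pr(\exists k\ge n:V_k<d_ik/2)\le Ce^{-cn}$.
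- **(W2)** $\mathbb E\#\{k:V_k\le h\}\le h/d_i+C$, and $\mathbb E\#\{k:h<V_k\le h+1\}\le C$.
- **(W3)** If $\theta_i<\infty$, then $\Pr(\min_kV_k\le-h)\le e^{-\theta_ih}$ and $\Pr(\min_{k\le\rho(1)}V_k\le-h)\ge ce^{-\theta_ih}$.

(W1) follows from Wald's identity and Hoeffding's inequality. (W2) follows by restarting the walk at $\rho(h)$. The upper bound in (W3) is the maximal inequality for the martingale $e^{-\theta_iV_k}$. For the lower bound, stop this martingale when $V$ leaves $(-h,1]$. The probability $p$ of leaving below satisfies $1\le pe^{\theta_i(h+B)}+e^{-\theta_i}$.

## Appendix B: Proof of Lemma 4.2

Fix $y\in(\mu_2,\mu_1)$. Since $d\le\mathrm{kl}$, compactness gives a $c>0$ with
$$\mathrm{kl}(x,\mu_1)\ge(1+c)\,d(x,y)+c\quad\text{for all }x\in[0,y].$$
If $U_1<y$ at level $f$, then $n\,d^+(\hat\mu,y)>f$. A union bound over $n$ gives
$$\Pr(U_1<y)\le\sum_ne^{-(1+c)f-cn}\le Ce^{-(1+c)f}.$$
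This is summable over rounds, because $f\sim\log t$. So the number of decisions with $U_1<y$ is integrable.

At any other decision, a pull of $i\ge2$ requires $n\,d^+(\hat\mu,y)\le\log t$. By (3), this forces $n\le n_0+C+C\log t$. Each pull increases the agent's own $n$, which proves the first assertion.

In a late round there have therefore been at most $C\log t$ sub-optimal pulls. So each agent has pulled arm 1 at least $t/2$ times, and at least once in the preceding $C\log t$ rounds. For both indices, $0\le U_1-\hat\mu\le\sqrt{2\log t/n}$. Together with (3), this proves part 1.

A pull of arm $i$ now implies $n\,d^+(\hat\mu,\mu_1-t^{-1/3})\le f_{i,m}(t)$, where $n,\hat\mu$ refer to arm $i$. A pull of arm 1 implies $n\,d^+(\hat\mu,\mu_1+t^{-1/3})\ge f_{i,m}(t)$. The function $d^+(x,\cdot)$ is Lipschitz near $\mu_1$, uniformly in $x$. Since $n\le C\log t$, replacing its second argument by $\mu_1$ changes either left side by at most 1. This proves part 2.

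Apply part 2 at the agent's latest pull of arm 1. Since $\psi$ is bounded, it gives $n\ge c\log t$. Now (3) proves part 3.

The proof applies unchanged to the model of Section 5. ∎

## Appendix C: Proof of Lemma 4.3

Boundedness of $\psi$ gives $\sigma_i(\ell)\ge c\ell$. After enlarging $\kappa$, (3) gives $\sigma_i(\ell)\le\kappa+C\ell$.

A sharer's evidence is $F_i(n_i)$. At her latest pull of arm 1, it was at least $\log t-2$. Hence $n_i\ge\sigma_i(\log t-2)$.

For the upper bound, let $\Lambda_0$ be the lateness threshold of Lemma 4.2. At most $\kappa+C\Lambda_0$ sub-optimal pulls precede that threshold. For late $t$, this is less than $\sigma_i(\log t+2)$. A pull made by round $t$ from count $\sigma_i(\log t+2)$ would therefore contradict Lemma 4.2(2).

It remains to estimate the mean of $\sigma=\sigma_i(\ell)$. Let $P_n$ be the walk with steps $\xi_i$ on the public tape. The function $\psi$ is convex, bounded, and smooth near $\mu_i$, so
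$$0\le F_i(n)-P_n\le Cn(\hat\mu_n-\mu_i)^2.$$
Thus $P_\sigma\le\ell+B$, and Wald's identity gives $d_i\mathbb E\sigma\le\ell+B$. In the other direction, $\sigma\ge c\ell$ and Wald's second identity give
$$d_i\mathbb E\sigma=\mathbb EP_\sigma\ge\ell-\frac C\ell\,\mathbb E\big[\sigma^2(\hat\mu_\sigma-\mu_i)^2\big]\ge\ell-\frac C\ell\,\mathbb E\sigma\ge\ell-C.\qquad∎$$

## Appendix D: Proof of Lemma 4.4

Suppose that $k$ samples, whose $\xi_i$-values sum to $v$, are added to a data set. Suppose the means before and after are both within a small $\delta$ of $\mu_i$. Then
$$|\text{change in evidence}-v|\le C\delta k.\tag{4}$$
Indeed, the gradient of $(n,s)\mapsto n\psi(s/n)$ is $(\psi(x)-x\psi'(x),\psi'(x))$, where $x=s/n$. Along the segment joining the two data sets, $x$ stays within $\delta$ of $\mu_i$.

In part 1, we may take $\delta=C\ell^{-1/3}$, by (3) and $\sigma_i(\ell)\ge c\ell$. If $k\le\ell^{1/4}$, the error in (4) is at most 1. By (W1), for late $\ell$ we have $Y^\ell_k\ge d_ik/2$ for all $k>\ell^{1/4}$. For such $k$, both quantities are at least $d_ik/4>\ell^{1/5}$.

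Part 2 follows in the same way, using Lemma 4.2(3) for agent $m$ and for a sharer. Part 3 is (4) with $k=1$. ∎

## Appendix E: Proof of Theorem 4.1

Put $L=\log T$. On $\{\Lambda\le L\}$, the final public count lies between $\sigma_i(L-2)$ and $\sigma_i(L+2)$. On the complement, all three quantities are at most the integrable variable $\kappa+C\Lambda$. Lemma 4.3 now gives (2).

For (1), fix $m\notin S_i$. Write $\theta=\theta_i$ and, when $\theta<\infty$, put $W=\int_0^Le^{-\theta g(x)}dx$.

### E.1 Upper Bound

Let $H_\ell=\max_{k\ge0}(-Y^\ell_k)$ and
$$H^*=\max_{\ell\in\mathbb N,\ 1\le\ell\le L}(H_\ell-g(\ell))^+.$$
If $\theta=\infty$, then $H^*=0$. Otherwise, (W3) and the monotonicity of $g$ give $\Pr(H^*\ge h)\le We^{-\theta h}$ for $h>0$. Therefore
$$\mathbb EH^*\le\theta^{-1}\big(1+\log(1+W)\big).$$
Also, $H_\ell+5\le\ell^{1/5}$ for late $\ell$.

Suppose that agent $m$ pulls arm $i$ in a late round $t\le T$ while holding $k$ private samples. Put $\ell=\lfloor\log t\rfloor-2$. Lemmas 4.3 and 4.4(1) give $F_i(n_i)\ge\ell-H_\ell-1$. Lemma 4.2(2) gives $\mathrm{Ev}_{i,m}\le\ell+4-g(\ell)$. By Lemma 4.4(2),
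$$V_k\le H_\ell-g(\ell)+6\le H^*+6.$$
Different pulls have different values of $k$, so
$$N_{i,m}(T)\le\kappa+C\Lambda+\#\{k:V_k\le H^*+6\}.$$
The variable $H^*$ depends only on the public tape, so it is independent of $V$. By (W2), $\mathbb EN_{i,m}(T)\le\mathbb EH^*/d_i+C$. This proves the upper bound, including the case $\theta=\infty$.

### E.2 Lower Bound

We may assume that $W$ exceeds a large constant. Put $\lambda=W/4$ and $\mathcal E=\{\Lambda\le\lambda/2\}$. Markov's inequality gives $\Pr(\mathcal E^c)\le C/W$. Fix an integer $b\ge2B+10$.

**Step 1: calm levels.** Call a positive multiple $\ell$ of $b$ *calm* if
$$\sum_{j\notin\{1,i\}}\big(\sigma_j(\ell+b)-\sigma_j(\ell-b)\big)\le J,$$
where $J$ is a constant integer chosen next.

On $\mathcal E$, for $x\ge\lambda$, the left sides sum over $\ell\le x$ to at most $2\sum_j\sigma_j(x+b)\le Cx$. Choose $J$ so that at most $x/(4b)$ multiples up to $x$ are not calm. Then $(\lambda,x]$ contains at least $x/(2b)-\lambda/b$ calm levels. Hence the $s$-th calm level above $\lambda$ is at most $2\lambda+2bs$.

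Give level $\ell$ the weight $w_\ell=e^{-\theta g(\ell+b)}$. Since $g$ is nondecreasing and nonnegative, on $\mathcal E$ we have
$$\sum_{\text{calm }\ell\in(\lambda,L-b]}w_\ell\ \ge\ \frac1{2b}\int_{2\lambda+3b}^Le^{-\theta g}\ \ge\ \frac{W-2\lambda-3b}{2b}\ \ge\ \frac W{8b}.\tag{5}$$

**Step 2: independent trials.** For each multiple $\ell\in(\lambda,L-b]$ of $b$, in increasing order, define a trial on the public tape of arm $i$. It starts at the later of $\sigma_i(\ell)$ and the end of the previous trial. It ends when the sum of its steps $\xi_i$ first exceeds 1. Let $-G_\ell$ be the minimum of that sum during the trial.

The starting positions are stopping times. So the $G_\ell$ are i.i.d. and independent of all other tapes. By (W3), $\Pr(G_\ell\ge h)\ge ce^{-\theta h}$.

On $\mathcal E$, Lemma 4.4 shows that $F_i\le\ell+2B+2$ during a trial started at $\sigma_i(\ell)$. Such a trial ends before $\sigma_i(\ell+2B+3)$. By induction, every trial $\ell$ starts at $\sigma_i(\ell)$.

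On $\mathcal E$, the public count in the first late round is at most $\sigma_i(\Lambda+3)\le\sigma_i(\ell)$. So Lemma 4.3 applies whenever an entry of trial $\ell$ is drawn, and gives $\ell-2<\log t<\ell+2B+5$. Define the window
$$I_\ell=\{t:\ell-2<\log t<\ell+2B+6\}.$$
These windows are disjoint and end before round $T$.

**Step 3: deep trials force private pulls.** Put $r_0=BM(J+1)+B+6$. Call trial $\ell$ *$k$-deep* if
$$G_\ell\ge V_k^++g(\ell+b)+r_0.$$
For $j\notin A_m\cup\{1,i\}$, let $V^j$ be agent $m$'s private walk for arm $j$, and put
$$Q=\#\{(j,k):V_k^j\le2b+BJ+1\}.$$
By (W2), $Q$ is integrable. It is independent of both tapes of arm $i$ under consideration.

*Claim. On $\mathcal E$, suppose that $\ell$ is calm, trial $\ell$ is $k$-deep, and $V_k\le\theta^{-1}\log W$. If agent $m$ holds exactly $k$ private samples of arm $i$ throughout $I_\ell$, then in $I_\ell$ she pulls some arm $j$ from a private count $k'$ such that $(j,k')$ is counted by $Q$.*

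To prove this, consider her first $J+1$ decisions after the public walk reaches the minimum of the trial. They lie in $I_\ell$, and at most $M(J+1)$ further public samples arrive meanwhile. Since $W$ is large, $V_k\le(\log t)^{1/5}$. At each of these decisions, Lemma 4.4 gives
$$\mathrm{Ev}_{i,m}\le(\ell+B-G_\ell+1)+BM(J+1)+V_k+1\le\ell-g(\ell+b)-4<f_{i,m}(t)-1.$$
So she does not pull arm 1. By assumption, she does not pull arm $i$ either.

During $I_\ell$, each public count $n_j$ stays in $[\sigma_j(\ell-b),\sigma_j(\ell+b)]$. Since $\ell$ is calm, at most $J$ of her $J+1$ pulls are public. Hence one is a private pull of some arm $j\notin\{1,i\}$.

At that pull, $F_j(n_j)\ge\ell-b-BJ$ and $\mathrm{Ev}_{j,m}\le\ell+b$. By Lemma 4.4(2), her private walk for arm $j$ is at most $2b+BJ+1$. This proves the claim.

**Step 4: counting.** Fix an integer $0\le h\le h^*:=\lfloor\theta^{-1}\log W\rfloor$. Scan the trials at calm levels in order, with a counter that starts at 0. While the counter equals $k$, wait for $Q+1$ trials that are $k$-deep, and then increase it by one. Stop if it reaches $\rho(h)$.

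On $\mathcal E$, at the end of each scanned window, the agent's private count for arm $i$ is at least the counter. Otherwise, at the first violation, she would have stayed at one count $k<\rho(h)$ through $Q+1$ windows covered by the claim. This would use $Q+1$ distinct pairs counted by $Q$.

Condition on all tapes except the public tape of arm $i$. This fixes $V$, $Q$ and the calm levels. Given the earlier trials, a trial scanned at counter value $k$ is $k$-deep with probability at least $cw_\ell e^{-\theta V_k^+}$. At most $Q+1$ such trials are scanned at that value. So the expected total weight scanned at value $k$ is at most $C(Q+1)e^{\theta V_k^+}$.

Removing the conditioning and using (W2), the expected total weight scanned is at most
$$C\,\mathbb E[Q+1]\ \mathbb E\sum_{k<\rho(h)}e^{\theta V_k^+}\le Ce^{\theta h}.$$
If $\mathcal E$ holds and $N_{i,m}(T)<\rho(h)$, the scan does not stop early, so it covers all the weight in (5). Markov's inequality gives
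$$\Pr\big(N_{i,m}(T)<\rho(h)\big)\le Ce^{\theta h}/W.\tag{6}$$

Finally, since $\rho(-1)=0$,
$$\rho(h^*)-N_{i,m}(T)\le\sum_{h=0}^{h^*}\big(\rho(h)-\rho(h-1)\big)\mathbf 1\{N_{i,m}(T)<\rho(h)\}.$$
Each increment is stochastically dominated by $\rho(1)$, which has a finite second moment by (W1). By Cauchy–Schwarz and (6), the right side has mean at most $C\sum_{h\le h^*}(e^{\theta h}/W)^{1/2}\le C$. Therefore
$$\mathbb EN_{i,m}(T)\ge\mathbb E\rho(h^*)-C\ge\frac{\log W}{\theta d_i}-C.\qquad∎$$

## Appendix F: Proof of Theorem 4.5

Put $L=\log T$ and $u=L/\Delta_2^2$. By Hoeffding's inequality, with probability tending to one, every agent's empirical means satisfy $|\hat\mu_n-\mu|\le L^{1/4}/\sqrt n$ for all $n\le5u$. Work on this event, up to round $2.5u$.

An arm with $xu$ samples has index $\mu+(1+o(1))\Delta_2\sqrt{2/x}$, uniformly in $x$. Define the increasing function
$$\phi(x)=\frac{2}{(1+\sqrt{2/x})^2},\qquad\phi(0)=0.$$
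An agent with sample counts $(x_1u,x_2u)$ pulls arm 2 only if $x_2\le(1+o(1))\phi(x_1)$. She pulls arm 1 only if $x_2\ge(1-o(1))\phi(x_1)$.

Agent 1 has $x_1+x_2\le2.5$, and $\phi(2)=1/2$. Considering her last pull of arm 2 shows that she pulls it at most $(1/2+o(1))u$ times.

Suppose that an agent $m\ge2$ pulls arm 2 at most $u/6$ times by round $2.5u$. Then she has $x_2\le2/3+o(1)$ throughout. She receives two samples per round, so between rounds $2.3u$ and $2.5u$ she has $x_1\ge3.9$. Since $\phi(3.9)>0.679>2/3$, she pulls arm 2 in all of those rounds. This makes at least $0.2u-1>u/6$ pulls, a contradiction. ∎

## Appendix G: Proof of Corollary 4.6

By Theorem 4.1 and Pinsker's inequality, $R_m(T)\le(1/2+o(1))\sum_{i\ge2}\log T/\Delta_i$.

Now consider the baseline. With probability tending to one, every empirical mean of $n\le T$ samples is within $\sqrt{2\log T/n}$ of its expectation. Then only $O(\log T)$ pulls are sub-optimal. At the last pull of arm 1, all indices are therefore at most $\mu_1+o(1)$.

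This forces at least $\log T$ samples of each arm $i\ge2$. By (3), its empirical mean is then $\mu_i+o(1)$ with probability tending to one. The index bound now forces at least $(2-o(1))\log T/\Delta_i^2$ samples. Hence $R_{UCB}(T)\ge(2-o(1))\sum_{i\ge2}\log T/\Delta_i$. ∎

## Appendix H: Proof of Theorem 5.1

In this appendix, statements hold almost surely for large $t$, and $O(1)$ may be random. Members of a circle hold the same data. Define the circle's *deficit* on arm $j$ by $Z_{j,\mathcal C}=\log t-\mathrm{Ev}_{j,\mathcal C}$. By Lemma 4.2, a pull of arm $j$ requires $Z_{j,\mathcal C}\ge-1$, and a pull of arm 1 requires $Z_{j,\mathcal C}\le1$. Part 1 of the theorem follows from this and Lemma 4.2(1) and (3).

Fix a small $\varepsilon>0$. Suppose $\mathcal C'$ sees $\mathcal C$ and holds $k$ more samples of arm $j$. By (4) and the strong law for each circle's own samples,
$$|Z_{j,\mathcal C}-Z_{j,\mathcal C'}-d_jk|\le\varepsilon k+O(1).\tag{7}$$
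Also by (4), each new sample of arm $i$ changes the evidence by an amount within $\varepsilon$ of its $\xi_i$-value. Let $\theta_\pm$ be the exponents of the walks with steps $\xi_i\pm\varepsilon$. Both tend to $\theta_i$ as $\varepsilon\to0$.

**Step 1: a large deficit forces a pull.** We show that if $\mathcal C$ has a depth, there is a finite $z\ge2$ such that its members pull arm $i$ whenever $Z_{i,\mathcal C}\ge z$.

Let $\mathcal C_1$ be the depth-one circle that $\mathcal C$ sees. We use three facts about $\mathcal C_1$.

- When it pulls arm 1, all its indices are at most $\mu_1+t^{-1/3}$. This happened within the last $C\log t$ rounds.
- It receives only its own samples, so a new sample changes only a largest index.
- The passage of one round raises a sub-optimal index by at most $C/t$. Indeed, the bonus is bounded, is concave in the level, and vanishes at level zero.

Consequently, all but at most one of its sub-optimal indices are at most $\mu_1+2t^{-1/3}$. As in Appendix B, those arms have deficit at most 1.

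By (7), we can choose $z$ so that $Z_{i,\mathcal C}\ge z$ implies $Z_{i,\mathcal C_1}\ge2$. Arm $i$ is then the exceptional arm of $\mathcal C_1$, and members of $\mathcal C$ do not pull arm 1. If $\mathcal C=\mathcal C_1$, they pull arm $i$. Otherwise, a pull of $j\notin\{1,i\}$ requires $Z_{j,\mathcal C_1}-Z_{j,\mathcal C}\le2$. Each such pull increases $k$ in (7), so there are only finitely many.

**Step 2: upper bound.** Let $\mathcal C$ have depth $r$, and assume inductively that $N_{\mathcal C}\to\infty$. Consider the samples of arm $i$ that it receives from its $k$-th own pull onward. Let $-H_k$ be the minimum of the walk with steps $\xi_i-\varepsilon$ on these samples. By (W3) and Borel–Cantelli,
$$H_k\le(1+\varepsilon)\theta_-^{-1}\log k+O(1).$$

At any moment, consider the circle's last decision with $Z_{i,\mathcal C}<z$. It lies within the last $C\log t$ rounds. If no member has decided since, the deficit is still $O(1)$. Otherwise, by Step 1, the next decision was a pull of arm $i$, say the $k$-th, made at deficit $O(1)$. Since then, $\log t$ has grown by $o(1)$ and the evidence has fallen by at most $H_k$. In both cases,
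$$Z_{i,\mathcal C}\le(1+\varepsilon)\theta_-^{-1}\log N_{\mathcal C}+O(1).\tag{8}$$

Let $\mathcal C'$ have depth $r+1$ and see $\mathcal C$. Its additional samples are exactly its own pulls. Apply (7) and (8) at its latest pull of arm $i$, and let $\varepsilon\to0$. This gives
$$\limsup_{T\to\infty}\frac{N_{\mathcal C'}(T)}{\log N_{\mathcal C}(T)}\le\frac1{K_i}.$$

**Step 3: lower bound.** Fix $\eta\in(0,1)$. For large $n$, put $s=\lceil\log^2n\rceil$ and $h=(1-\eta)\theta_+^{-1}\log n$. For each multiple $k$ of $2s$ in $[n/2,3n/4]$, take the block of $s$ samples of arm $i$ that $\mathcal C$ receives starting with its $k$-th pull. These blocks are disjoint and begin at stopping times, so they are independent.

By (W1) and (W3), the walk with steps $\xi_i+\varepsilon$ falls to $-h$ or below within a block with probability at least $cn^{\eta-1}-Ce^{-cs}$. By the Chernoff bound and Borel–Cantelli, for all large $n$ this happens in at least $n^{\eta/2}$ blocks.

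Each block starts with $Z_{i,\mathcal C}\ge-1$. At the first decision of $\mathcal C'$ after such a fall, we therefore have $Z_{i,\mathcal C}\ge h-O(1)$. These decisions are distinct and precede the $n$-th pull of $\mathcal C$.

Suppose that $N_{\mathcal C'}\le(1-\eta)h/(d_i+\varepsilon)$ at the time of that pull. Then (7) gives $Z_{i,\mathcal C'}\ge\eta h-O(1)$ at each of these decisions. By Step 1, $\mathcal C'$ pulls arm $i$ at least $n^{\eta/2}$ times, a contradiction.

Letting $\varepsilon,\eta\to0$ and using Step 2 gives $N_{\mathcal C'}\sim K_i^{-1}\log N_{\mathcal C}$. Part 2 follows by induction on the depth.

**Step 4: circles with no depth.** Suppose $\mathcal C$ has no depth. Among the circles without a depth that it sees, choose one that sees the fewest circles. Every other circle seen by this one has a depth, and two of them are incomparable. Let their depths be $r\le r'$. The second sees a circle of depth $r$, which differs from the first.

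Thus $\mathcal C$ sees two distinct circles $\mathcal C',\mathcal C''$ of equal depth. Neither sees the other, and $N_{\mathcal C'}\sim N_{\mathcal C''}\to\infty$. By (7) and (8),
$$Z_{i,\mathcal C}\le C\log N_{\mathcal C'}-(d_i-\varepsilon)N_{\mathcal C''}+O(1)\to-\infty.$$
So $\mathcal C$ eventually stops pulling arm $i$. ∎
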